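\documentclass[prl,twocolumn]{revtex4}

\usepackage{amsmath,amsfonts,amssymb,bbm}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Certifying Every Bounded-Rank Quantum State\\
with Quasi-Polynomially Many Single-Qubit Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We show that every $n$-qubit state of rank $r$ can be certified to
infidelity $\epsilon$ by adaptive single-qubit measurements on
$\exp(O(r^4\log^2 n))/\epsilon^2$ independent copies of an arbitrary
laboratory state. The same measurements perform tomography inside any
known $r$-dimensional subspace and return a rigorous fidelity bound. To
our knowledge, a subexponential bound valid for all targets was
previously available only for $r=1$. For subspaces spanned by a bounded
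number of matrix product states of bounded bond dimension, the number
of copies is polynomial in $n$, without any gap or injectivity
condition. These bounds count copies and measurements. They do not
cover the classical computation needed to choose the bases.
\end{abstract}

\maketitle

A tomographic estimate is most useful when it comes with an error bound
that holds whatever the source actually emitted. Flammia, Gross,
Bartlett and Somma called a procedure with this property
\emph{heralded}, and gave one for generic matrix product states (MPS)
\cite{FGBS,Cramer}. Their witness is a gapped parent Hamiltonian. When
its ground space is degenerate, the witness only places the state near
a small subspace, and tomography must then be done inside that subspace
by local operations. They handled two-fold degeneracy using the theorem
of Walgate, Short, Hardy and Vedral that any two orthogonal pure states
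are locally distinguishable \cite{Walgate}, and deferred the general
case.

That step raises a question which has nothing to do with one-dimensional
geometry. Let $\cV$ be a known subspace of $n$ qubits, of small
dimension $r$ and otherwise arbitrary. Can measurements on individual
qubits \emph{1.} verify that the laboratory state lies in $\cV$, and
\emph{2.} determine which state in $\cV$ it is?

For $r=1$ the answer is now known. Huang, Preskill and Soleimanifar
certified almost all pure states \cite{HPS}; see also \cite{CLSW,CLS}.
Gupta, He and O'Donnell certified all pure states with $O(n/\epsilon)$
copies, and proved that adaptivity is necessary \cite{GHO}. The
extension to mixed targets is posed as an open direction in
Ref.~\cite{CLSW}. With entangling measurements, the cost depends on the
rank and not on $n$ \cite{BOW}. With local measurements there are
protocols for structured subspaces such as stabilizer codes
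\cite{Chen}, but the general bounds we know of are exponential in $n$
\cite{LW}.

The pure-state protocols do not simply carry over. The test of
Ref.~\cite{GHO} rejects only on outcomes that the target can never
produce. Already for the triplet subspace of two qubits there are no
such outcomes, because no product vector is orthogonal to it.

In this work we answer both questions for every subspace, at a cost that
is quasi-polynomial in $n$ whenever $r$ is at most polylogarithmic. We
assume $n\geq2$ and $r\geq1$. The source emits independent copies of an
unknown state $\omega$. A \emph{strategy} on a set of qubits measures
each of them once, in an orthonormal basis. The next qubit and its basis
may depend on earlier outcomes from the same copy. Thus the outcomes $y$
of a strategy form an orthonormal basis of product vectors. We write $P$
for the projector onto $\cV$ and
$F(\rho,\omega)=\|\sqrt\rho\sqrt\omega\|_1$ for the fidelity.

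\emph{Theorem 1. There is a number
\begin{equation}\label{eqn:Q}
	Q=\exp\big(O(r^4\log^2 n)\big)
\end{equation}
with the following property. For every $r$-dimensional subspace $\cV$
and all $\epsilon,\alpha\in(0,1)$, there is a protocol that applies
strategies to $O(r^5Q^2\epsilon^{-2}\log(2r/\alpha))$ copies of $\omega$
and assigns a number $\tau(\rho)$ to each state $\rho$ supported on
$\cV$. For every $\omega$, with probability at least $1-\alpha$, all
such $\rho$ satisfy
\begin{eqnarray}
	F(\rho,\omega)&\geq&1-\tau(\rho),\label{eqn:sound}\\
	\tau(\rho)&\leq&\|\rho-P\omega P\|_1+2r^{3/2}Q\lambda+\epsilon,
	\label{eqn:complete}
\end{eqnarray}
where $\lambda=\Tr[(\id-P)\omega]$.}

To certify a state $\rho$ of rank $r$, let $\cV$ be its support and
accept if $\tau(\rho)\leq\epsilon$. With probability at least
$1-\alpha$, this accepts $\omega=\rho$ and rejects any $\omega$ with
$F(\rho,\omega)<1-\epsilon$. For tomography, output the $\rho$ that
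minimizes $\tau$. Its certificate is at most
$\epsilon+3r^{3/2}Q\lambda$, so it is informative when the weight
outside $\cV$ is small compared with $1/(r^{3/2}Q)$.

In the setting of Ref.~\cite{FGBS} the cost is polynomial. Say that
$\cV$ has \emph{bond dimension $D$} if, for every cut of the chain, both
partial traces of $P$ have rank at most $D$. The span of $r$
open-boundary MPS of bond dimension $D_0$ has $D\leq rD_0$.

\emph{Theorem 2. If $\cV$ has bond dimension $D$, then Theorem~1 holds
with $Q=n^{O(D^8\log 2D)}$.}

Behind these statements is a comparison of two norms. For Hermitian
$\Delta$, let
\begin{equation*}
	\|\Delta\|_\loc=\max\sum_y|\bra y\Delta\ket y|,
\end{equation*}
where the maximum runs over strategies on all the qubits.

\emph{Theorem 3. If $\Delta$ has at most $r$ positive eigenvalues, then,
with $Q$ as in (\ref{eqn:Q}),
\begin{equation}\label{eqn:norm}
	\|\Delta\|_1\leq Q\,\|\Delta\|_\loc .
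\end{equation}}%
The number of negative eigenvalues is unrestricted. This is the main
difficulty, and it is what allows $\omega$ to be arbitrary.

The proof measures a fixed fraction of the remaining qubits at a time,
keeping an inverse polynomial share of the trace norm when $r$ is fixed.
To bound that share from below we may apply any contraction to the
unmeasured qubits, since a contraction cannot increase the trace norm.
This filter appears only in the analysis. We choose it so that one
further block of qubits is unable to suppress any direction in the
support of the positive part of $\Delta$. A suitable measurement on that
block then retains the signal.

\paragraph{The protocol.} We first derive Theorem~1 from Theorem~3. Call
$H$ \emph{locally measurable with range $Q$} if it is a convex
combination of operators $\sum_y h_y\ket y\bra y$, where $y$ runs over
the outcomes of a strategy on all qubits and $h_y\in[-Q,Q]$. One copy of
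$\omega$ then gives an unbiased estimate of $\Tr[H\omega]$ with values
in $[-Q,Q]$.

\emph{The Witness.} For every Hermitian $O$ with $\|O\|\leq1$ there is a
locally measurable $H$ with range $Q$ such that
\begin{equation}\label{eqn:witness}
	H\geq O,\qquad HP=OP.
\end{equation}
For $O=\id-P$, this is a parent Hamiltonian for $\cV$ with gap at least
one. The estimator takes both signs, which is how it avoids the
obstruction met for the triplet.

To prove (\ref{eqn:witness}), note that the locally measurable operators
with range $Q$ form a compact convex set with support function
$Q\|\cdot\|_\loc$. Suppose this set misses the closed convex set
$\{O+N: N\geq0,\ NP=0\}$. Then some Hermitian $\Delta$ satisfies
\begin{equation*}
	-\Tr[\Delta(O+N)]>Q\|\Delta\|_\loc
\end{equation*}
for all such $N$. Scaling $N$ shows that
\begin{equation}\label{eqn:cone}
	(\id-P)\Delta(\id-P)\leq0,
\end{equation}
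so $\Delta$ has at most $r$ positive eigenvalues. Setting $N=0$ gives
$\|\Delta\|_1>Q\|\Delta\|_\loc$, contrary to (\ref{eqn:norm}). We have
used (\ref{eqn:norm}) only for operators obeying (\ref{eqn:cone}).

\emph{The Estimate.} Let $O_1,\ldots,O_{r^2}$ be a Hilbert--Schmidt
orthonormal basis of the Hermitian operators supported on $\cV$. Let
$H_i^\pm$ be the witnesses for $\pm O_i$, and put
$s=\epsilon/(4r^{3/2})$. By Hoeffding's inequality, the stated number of
copies gives estimates $h_i^\pm$ of all the $\Tr[H_i^\pm\omega]$ to
within $s$, with probability at least $1-\alpha$. Assume this event, and
set
\begin{gather*}
	\hat\omega=\sum_i\frac{h_i^+-h_i^-}2\,O_i,\qquad
	b_i=\frac{h_i^++h_i^-}2+s,\\
	b=\Big(r\sum_i b_i^2\Big)^{1/2},\qquad
	\tau(\rho)=\|\rho-\hat\omega\|_1+b.
\end{gather*}
Since $H_i^\pm\geq\pm O_i$, we have
$|\Tr[O_i(\omega-\hat\omega)]|\leq b_i$, and hence
$\|\hat\omega-P\omega P\|_1\leq b$. Therefore
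\begin{equation}\label{eqn:tau}
	0\leq\tau(\rho)-\|\rho-P\omega P\|_1\leq2b.
\end{equation}
The Powers--St{\o}rmer inequality
$\|\sqrt M-\sqrt N\|_2^2\leq\|M-N\|_1$ for $M,N\geq0$ \cite{PS} gives
\begin{eqnarray*}
	F(\rho,\omega)&=&F(\rho,P\omega P)\\
	&\geq&\tfrac12\big(1+\Tr[P\omega]-\|\rho-P\omega P\|_1\big)\\
	&\geq&1-\|\rho-P\omega P\|_1,
\end{eqnarray*}
which proves (\ref{eqn:sound}). The operator $H_i^++H_i^-$ is positive,
vanishes on $\cV$ and has norm at most $2Q$. Thus
$0\leq b_i\leq Q\lambda+2s$, and (\ref{eqn:complete}) follows from
(\ref{eqn:tau}).

\paragraph{One round of measurements.} We turn to Theorem~3. If $y$ is a
vector on some of the qubits, write
$\Delta^y=(\bra y\otimes\id)\Delta(\ket y\otimes\id)$. For a matrix $M$
whose columns are vectors on all the qubits, write
$M_y=(\bra y\otimes\id)M$. The norms $\|\cdot\|$ and $\|\cdot\|_2$ are
the operator and Hilbert--Schmidt norms.

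\emph{Proposition. Let $\Delta$ be a Hermitian operator on $m\geq32r$
qubits with at most $r$ positive eigenvalues. Let $\nu\geq m$. If
$\Delta$ also has at most $r$ negative eigenvalues, one may instead take
$\nu=2r^2$. Put
\begin{equation}\label{eqn:theta}
	\theta=(65r)^{-2r}/\nu,\qquad \eta=\theta^{53r^2}.
\end{equation}
Then some strategy on a set of $\lfloor m/32r\rfloor$ qubits satisfies
$\sum_y\|\Delta^y\|_1\geq\eta\|\Delta\|_1$.}

Theorem~3 follows by iteration with $\nu=n$. Each $\Delta^y$ is a
compression of $\Delta$, so it again has at most $r$ positive
eigenvalues. Also $\|\Delta\|_\loc\geq\sum_y\|\Delta^y\|_\loc$. A round
removes at least a fraction $1/64r$ of the qubits, so fewer than $32r$
remain after at most $k=\lceil64r\ln n\rceil$ rounds. On $m$ qubits,
expansion in Pauli operators $w$ gives
\begin{equation}\label{eqn:pauli}
	\|\Delta\|_1\leq\Big(\sum_w\Tr[w\Delta]^2\Big)^{1/2}
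	\leq2^m\|\Delta\|_\loc .
\end{equation}
We may therefore take $Q=2^{32r}\eta^{-k}$, for which
\begin{equation}\label{eqn:logQ}
	\log Q=O\big(r^3(r\log2r+\log\nu)\log n\big).
\end{equation}
This gives (\ref{eqn:Q}) for $r\leq n$. For $r>n$, use
(\ref{eqn:pauli}) directly.

The proof of the Proposition uses two known tools, whose short proofs we
include.

\emph{The Balanced Strategy.} Given nonzero matrices $M,N$ and a set $B$
of qubits, there is a strategy on $B$ such that, for every outcome $y$,
\begin{equation}\label{eqn:balance}
	\|M_y\|_2/\|M\|_2=\|N_y\|_2/\|N\|_2 .
\end{equation}
This is the device of Refs.~\cite{Walgate,ZZJ,GHO}. Reduce the states
$MM^\dagger/\|M\|_2^2$ and $NN^\dagger/\|N\|_2^2$ to the first qubit of
$B$, and measure along an axis orthogonal to the difference of the two
Bloch vectors. Each outcome has the same probability in both states.
Continue with the conditional matrices, or arbitrarily if both vanish.

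\emph{The Separation Lemma.} Let $q$ be a probability distribution on
finitely many points $C_z$ of a real Euclidean space. Assume that there
are at most $2^\nu$ points or that the dimension is at most $\nu$, where
$\nu\geq1$. Suppose two independent samples are more than $\theta$ apart
with probability at least $1/2$. Then there are sets $S,S'$, each of
probability at least $1/16$, with
\begin{equation}\label{eqn:separate}
	|C_z-C_{z'}|\geq\frac{\theta}{30\sqrt\nu}
	\qquad(z\in S,\ z'\in S').
\end{equation}

The proof is the random projection argument used in graph partitioning
\cite{ARV,KRV}. Let $a_z=\langle g,C_z\rangle$ for a standard Gaussian
vector $g$. A pair at distance more than $\theta$ has
$|a_z-a_{z'}|\leq\theta/10$ with probability at most $0.08$. By Markov's
inequality, except with probability $0.16$ over $g$, the pairs with
$|a_z-a_{z'}|>\theta/10$ have weight at least $1/4$. Except with
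probability $1/9$, all pairs satisfy
$|a_z-a_{z'}|\leq3\sqrt\nu\,|C_z-C_{z'}|$. This follows from the union
bound $4^\nu e^{-9\nu/2}<1/9$ in the first case, and from
$\mathbb{E}|g|^2\leq\nu$ in the second. Fix a $g$ with both properties.

Let $t_-$ be the least number for which $S=\{z:a_z\leq t_-\}$ has
probability at least $1/16$. Let $t_+$ be the greatest number for which
$S'=\{z:a_z\geq t_+\}$ does. Two samples both fall in $[t_-,t_+]$ with
probability at least $(7/8)^2>3/4$. Hence $t_+-t_->\theta/10$, which
gives (\ref{eqn:separate}).

\emph{The Setup.} We now prove the Proposition by contradiction.
Normalize $\|\Delta\|_1=1$. Choose disjoint blocks $T_1,\ldots,T_{16r}$,
each made of two halves of $\lfloor m/32r\rfloor$ qubits. Suppose that
every strategy on every half of a block has
\begin{equation}\label{eqn:hidden}
	\sum_y\|\Delta^y\|_1<\eta .
\end{equation}
Split $\Delta=\Delta_+-\Delta_-$ into its positive and negative parts.
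By (\ref{eqn:hidden}), $|\Tr\Delta|<\eta$, so $\Tr\Delta_+\geq1/3$. Thus
$\Delta$ has a unit eigenvector $u$ with eigenvalue at least $1/3r$. Let
$U$ have $r$ orthonormal columns, one of which is $u$, whose span
contains the support of $\Delta_+$. Then $\Delta_+\leq UU^\dagger$.

\emph{The Filter.} A filter at stage $j$ is an operator $L$ that acts
only on $T_1\cup\dots\cup T_{j-1}$ and has $\|Lu\|=1$. Associate with it
\begin{equation*}
	\Sigma=U^\dagger L^\dagger LU+\theta^7\id,\qquad
	K=LU\Sigma^{-1/2}.
\end{equation*}
Let $\mathcal T\subseteq\mathbb C^r$ be the span of the eigenvectors of
$\Sigma$ with eigenvalue at least $\theta^6$. It is nonzero because
$\|Lu\|=1$. Let $W$ be the restriction of $K$ to $\mathcal T$. Since
$K^\dagger K\leq\id$,
\begin{equation}\label{eqn:W}
	\|W\|\leq1,\qquad \|W\|_2^2\leq\|K\|_2^2\leq r.
\end{equation}
Splitting $LU$ along $\mathcal T\oplus\mathcal T^\perp$ gives matrices
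$J,E$ with
\begin{equation}\label{eqn:trunc}
	LU=WJ+E,\qquad \|E\|_2^2\leq r\theta^6\leq\theta^5 .
\end{equation}

An orthonormal basis $\{x\}$ of the block $T_j$ defines probabilities
$q_x=\|(Lu)_x\|^2$. Call $x$ \emph{good} if
\begin{equation}\label{eqn:good}
	\|W_xc\|^2\geq\theta\,q_x\|c\|^2
	\qquad\text{for all }c\in\mathcal T,
\end{equation}
and \emph{bad} otherwise. Call $L$ \emph{stable} if, in every
orthonormal basis of $T_j$, the bad outcomes have probability at most
$1/32$. We claim that at some stage $j\leq16r$ there is a stable filter
with
\begin{equation}\label{eqn:L}
	\|L\|^2\leq\theta^{-48r^2}.
\end{equation}

Start from $L=\id$ at stage one. Suppose the current filter is not
stable, and fix a basis in which the bad outcomes have probability more
than $1/32$. By (\ref{eqn:W}), the outcomes with $\|K_x\|_2^2>64r\,q_x$
have probability at most $1/64$. Discard them.

The unit sphere of $\mathcal T$ has a net of radius $(\theta/64r)^{1/2}$
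with at most $(576r/\theta)^r$ points. Each remaining bad $x$ has a unit
vector violating (\ref{eqn:good}), and the nearest net point $v$
satisfies $\|W_xv\|^2\leq4\theta q_x$. So a single $v$ serves a set $Y$
of these outcomes whose probability is
\begin{equation*}
	q(Y)\geq\tfrac1{64}(\theta/576r)^r\geq\theta^{3r}.
\end{equation*}
Let $G=\sum_{x\in Y}\ket x\bra x$, and take $L'=GL/\sqrt{q(Y)}$ as the
filter at stage $j+1$. Its matrix $\Sigma'$ obeys
\begin{equation*}
	\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}
	=\frac{K^\dagger GK}{q(Y)}+\theta^7\Sigma^{-1}.
\end{equation*}
The right-hand side has norm at most $64r+1$. Its expectation in $v$ is
at most $4\theta+\theta$, because $v\in\mathcal T$. Hadamard's
inequality, in a basis containing $v$, and (\ref{eqn:theta}) give
\begin{equation*}
	\det\Sigma'/\det\Sigma\leq5\theta(65r)^{r-1}\leq\sqrt\theta .
\end{equation*}
Initially $\det\Sigma\leq2^r\leq\theta^{-1/2}$, and at every stage
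$\det\Sigma\geq\theta^{7r}$. There can therefore be at most $14r+1<16r$
such steps. Each multiplies the bound on $\|L\|^2$ by at most
$\theta^{-3r}$. This proves the claim.

\emph{The Negative Part.} Fix this stable filter, and let $A$ and $B$ be
the halves of $T_j$. The filter acts trivially on both of them. Write
$\Delta_-=ZZ^\dagger$, where $Z$ has $r$ columns if $\Delta_-$ has rank
at most $r$. Put $R=LZ$ and $\zeta=2\theta^5$.

For an outcome $y$ of a strategy on $A$ or on $B$, let $P_y$ project
onto the range of $W_y$. We have
\begin{equation*}
	R_yR_y^\dagger\leq(LU)_y(LU)_y^\dagger-L\Delta^yL^\dagger .
\end{equation*}
Take the trace against $\id-P_y$ and sum over $y$. By
(\ref{eqn:hidden}), (\ref{eqn:trunc}) and (\ref{eqn:L}),
\begin{equation}\label{eqn:leak}
	\sum_y\|(\id-P_y)R_y\|_2^2\leq\|E\|_2^2+\|L\|^2\eta\leq\zeta .
\end{equation}
Apply this to the computational basis $\{z\}$ of $A$. It yields matrices
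$C_z$ such that
\begin{equation}\label{eqn:Rhat}
	\hat R=\sum_z\ket z\otimes W_zC_z,\qquad
	\|R-\hat R\|_2^2\leq\zeta .
\end{equation}
Regard the $C_z$ as points of a real Euclidean space with the norm
$\|\cdot\|_2$, weighted by $q_z=\|(Lu)_z\|^2$. There are at most $2^m$
of them, and if $\Delta_-$ has rank at most $r$ they lie in real
dimension at most $2r^2$. We distinguish two cases, according to whether
these points are spread out or concentrated.

In each case we will choose a strategy on $B$. Its outcomes $y$ combine
with the $z$ into an orthonormal basis of $T_j$, to which stability
applies. For a set $S$ of strings $z$, let $\Pi_S$ be the corresponding
projector on $A$, and write
\begin{equation*}
	q(S,y)=\sum_{z\in S}q_{zy},\qquad
	q^*(S,y)=\sum_{z\in S,\ (z,y)\text{ good}}q_{zy}.
\end{equation*}
Let $\beta_y$ be the probability of the bad pairs $(z,y)$ with the given
$y$, so that $\sum_y\beta_y\leq1/32$.

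\emph{The Spread Case.} Suppose that for every $z_0$ the points within
distance $\theta$ of $C_{z_0}$ have probability less than $1/2$. The
Separation Lemma provides $S$ and $S'$. Use the balanced strategy on $B$
for $\Pi_SLu$ and $\Pi_{S'}Lu$. Then
\begin{equation*}
	\pi_y=q(S,y)/q(S)=q(S',y)/q(S')
\end{equation*}
is a probability distribution, and both $q^*(S,y)$ and $q^*(S',y)$ are
at least $\pi_y/16-\beta_y$.

By (\ref{eqn:separate}), any matrix $C$ is at distance at least
$\theta/(60\sqrt\nu)$ from all points of $S$ or from all points of $S'$.
Hence (\ref{eqn:good}) gives
\begin{eqnarray*}
	\|(\id-P_y)\hat R_y\|_2^2
	&=&\min_C\sum_z\|W_{zy}(C_z-C)\|_2^2\\
	&\geq&\frac{\theta^3}{3600\,\nu}
	\Big(\frac{\pi_y}{16}-\beta_y\Big).
\end{eqnarray*}
Summed over $y$, the right-hand side is at least $\theta^3/(115200\,\nu)$.
By (\ref{eqn:leak}) and (\ref{eqn:Rhat}), the sum of the left-hand side
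is at most $4\zeta=8\theta^5$. This requires $\nu\theta^2>10^{-6}$,
whereas $\nu\theta^2\leq65^{-4}$. So this case cannot occur.

\emph{The Concentrated Case.} There is therefore a $z_0$ for which
$S=\{z:\|C_z-C_{z_0}\|_2\leq\theta\}$ has probability at least $1/2$. By
(\ref{eqn:W}) and (\ref{eqn:Rhat}),
\begin{equation*}
	\|\Pi_SR-\Pi_SWC_{z_0}\|_2\leq\sqrt\zeta+\theta\sqrt r .
\end{equation*}
Now apply the filter on one side only, and consider
\begin{equation*}
	X=\Pi_SL\Delta=\Pi_S(LU)U^\dagger\Delta_+-\Pi_SRZ^\dagger .
\end{equation*}
Put $V^\dagger=JU^\dagger\Delta_+-C_{z_0}Z^\dagger$. Using
(\ref{eqn:trunc}), $\|U^\dagger\Delta_+\|_2\leq1$ and $\|Z\|_2\leq1$, we
find
\begin{equation}\label{eqn:lowrank}
	\|X-\Pi_SWV^\dagger\|_1\leq\xi:=2\sqrt\zeta+\theta\sqrt r .
\end{equation}
Thus $X$ is close to a matrix of rank at most $r$, although $\Delta$
need not be. Since $u$ is an eigenvector of $\Delta$, we have
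$\|Xu\|\geq\sqrt{q(S)}/3r$. Together with $\|W\|\leq1$ this gives
\begin{equation*}
	\|V\|_2\geq\frac1{3\sqrt2\,r}-\xi\geq\frac1{5r}.
\end{equation*}

Use the balanced strategy on $B$ for $\Pi_SLu$ and $V$. By
(\ref{eqn:balance}),
\begin{equation*}
	\|V_y\|_2^2=\frac{q(S,y)}{q(S)}\|V\|_2^2\geq q^*(S,y)\|V\|_2^2 .
\end{equation*}
By (\ref{eqn:good}),
\begin{equation*}
	(\Pi_SW)_y^\dagger(\Pi_SW)_y=\sum_{z\in S}W_{zy}^\dagger W_{zy}
	\geq\theta\,q^*(S,y)\,\id .
\end{equation*}
Combining the two, and using $\sum_yq^*(S,y)\geq1/2-1/32$,
\begin{equation}\label{eqn:signal}
	\sum_y\|(\Pi_SW)_yV_y^\dagger\|_1
	\geq\sqrt\theta\,\|V\|_2\sum_yq^*(S,y)\geq\frac{\sqrt\theta}{11r}.
\end{equation}

On the other hand, $X^y=\Pi_SL\Delta^y$, so (\ref{eqn:hidden}) and
(\ref{eqn:L}) give $\sum_y\|X^y\|_1\leq\|L\|\eta\leq\zeta$. Taking
diagonal blocks does not increase the trace norm. By
(\ref{eqn:lowrank}), the left-hand side of (\ref{eqn:signal}) is then at
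most $\xi+\zeta\leq2\theta\sqrt r$. This is smaller than
$\sqrt\theta/11r$, because $\sqrt\theta\leq(65r)^{-r}$. The
contradiction proves the Proposition, and with it Theorems~3 and~1.

\paragraph{Matrix product subspaces.} To prove Theorem~2 it suffices to
establish (\ref{eqn:norm}), with the smaller $Q$, for operators $\Delta$
that obey (\ref{eqn:cone}). This class is closed under measurement.
Indeed, let $\cV_y=(\bra y\otimes\id)\cV$ for a product vector $y$. If
$v\perp\cV_y$ then $y\otimes v\perp\cV$, so $\Delta^y$ obeys
(\ref{eqn:cone}) with respect to $\cV_y$. Moreover, $\cV_y$ has bond
dimension at most $D$ on the remaining chain, since projecting onto a
product vector cannot increase the rank of either partial trace.

Let $\eta$ be given by (\ref{eqn:theta}) with $r$ replaced by $r'=2D^2$
and $\nu=2r'^2$. It does not depend on $n$. Suppose that $m\geq32r'$
qubits remain and that $\|\Delta\|_1=1$. Cut the chain in the middle.
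Let $P_1$ and $P_2$ project onto the supports of the two partial traces
of $P$, and put $\Pi=P_1P_2$. Then $\Pi\geq P$ has rank at most $D^2$,
and
\begin{equation*}
	N=-(\id-\Pi)\Delta(\id-\Pi)\geq0 .
\end{equation*}
Since $\id-\Pi\leq(\id-P_1)+(\id-P_2)$,
\begin{equation*}
	\Tr N\leq|\Tr[(\id-P_1)\Delta]|+|\Tr[(\id-P_2)\Delta]| .
\end{equation*}
If $\Tr N\geq\eta/4$, one of the two terms is at least $\eta/8$. That
term involves only one half of the chain, so measuring the other half in
any product basis gives $\sum_y\|\Delta^y\|_1\geq\eta/8$.

Otherwise, apply the Proposition to $\Delta+N$, which has rank at most
$r'$. The resulting strategy gives
\begin{equation*}
	\sum_y\|\Delta^y\|_1\geq\eta(1-\eta/4)-\eta/4\geq\eta/2 .
\end{equation*}
In both cases a round removes at least a fraction $1/64r'$ of the qubits
and loses a factor independent of $n$. Iterating as in
(\ref{eqn:logQ}) gives $\log Q=O(D^8\log(2D)\log n)$. This proves
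Theorem~2. As far as measurements are concerned, it settles the
degenerate case left open in Ref.~\cite{FGBS}, for every fixed
degeneracy and bond dimension.

\paragraph{Generalizations and Outlook.} Theorem~1 places no condition
on how the subspace was found. Any tomographic method that outputs an
estimate of small rank can therefore be heralded by running the protocol
on fresh copies. Systems of dimension $d$ are covered by embedding each
one in $\lceil\log_2d\rceil$ qubits.

Theorem~3 also limits multipartite data hiding \cite{EW}. If $\rho$ has
rank $r$ and $\omega$ is arbitrary, then $\rho-\omega$ has at most $r$
positive eigenvalues. So if two orthogonal $n$-qubit states are
indistinguishable by single-qubit measurements up to bias
$e^{-\Omega(n)}$, then \emph{each} of them has rank
$\Omega(n^{1/4}/\sqrt{\log n})$.

Three limitations should be stated plainly. First, for general subspaces
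we obtain a quasi-polynomial bound and not a polynomial one. For $r=1$
it is weaker than that of Ref.~\cite{GHO}. For fixed $r$, the loss comes
entirely from using the Separation Lemma in each of $O(\log n)$ rounds,
and we do not know whether this repetition is necessary. Second, the
dependence on $r$ is presumably far from optimal, although $\Omega(r)$
copies are needed even with entangling measurements \cite{OW}. Third,
the witnesses come from convex duality. We have not shown that they can
be computed efficiently, even for matrix product subspaces.

\paragraph{Note on related work.} Comparing restricted-measurement norms
with the trace norm goes back to Matthews, Wehner and Winter \cite{MWW}.
Their bound for two parties depends only on the rank of $\Delta$, but
allows arbitrary operations within each party. Its extension to $n$
parties by Lancien and Winter \cite{LW} loses a factor exponential in
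$n$. The passage from such inequalities to verification by convex
duality is related to the work of Akibue and Takeuchi \cite{AT}. The
balanced strategy and the Separation Lemma are borrowed as indicated
above, and the determinant argument resembles the volume argument of the
ellipsoid method. What is new here is the stable filter, together with
the two cases that use it to control a negative part of unbounded rank.

\end{document}
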